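# Distributed Online Learning with Multiple Kernels and No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked devices that learn from their own data streams are often required both to be accurate and to agree with their neighbors. For $P$ kernels with $D$ random features each, the DOMKL algorithm of Chae and Hong exchanges messages in each of $T$ time slots and comes with $O(\sqrt T)$ bounds on regret and consensus violation. We determine how far these bounds can be improved, for stochastic streams and the squared loss, when no message is sent at all. If the streams have a common law, both can be reduced to $O((D+\log P)\log T)$. More generally, for bounded degree, the least violation compatible with a regret budget $R$ has order

$$\Psi(R)=D\log\Big(1+\frac{T}{DR}\Big)+\log(1+P)\,\log\Big(1+\frac TR\Big)$$

whenever $C\Psi(R)\le R\le T/C$. The lower bound holds for almost every draw of Gaussian random features. The upper bound rests on a new convex aggregation rule. Given any $P$ bounded predictors and $n$ samples, its excess risk and its variance are both $O(\log(1+P)/n)$, even under misspecification. Already for $P\asymp\sqrt n$, no data-independent tuning of Hedge, $Q$-aggregation or convex stacking brings both below the order $n^{-1/2}$.

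## I. Introduction

An Internet-of-Things system contains many devices, each of which observes a stream of measurements and learns a prediction function from it. Neighboring devices should make consistent predictions. The usual way to obtain consistency is to exchange model parameters, which costs bandwidth and energy and reveals information about local data. It is therefore useful to know how much consistency is available for free, since communication is justified only by what it adds to this baseline.

In kernel-based learning, the prediction function is sought in a space determined by a kernel. Random features (RF) make this space finite-dimensional [3], and online multiple kernel learning chooses among $P$ kernels as the data arrive [4]. Distributed single-kernel methods were developed in [5], [6], and nearly optimal regret for decentralized online convex optimization was obtained in [7]. For multiple kernels, Chae and Hong [1], [2] proposed DOMKL, which combines online ADMM with a distributed Hedge algorithm. They state $O(\sqrt T)$ bounds on each learner's regret and consensus violation. The latter requires an additional assumption, (a4) in [1], that the Hedge weights of neighbors stay close.

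This assumption points to a difficulty specific to multiple kernels. Over a convex class, two nearly optimal least-squares predictors are automatically close. A union of $P$ kernel classes is not convex. When several kernels are nearly tied, two learners may both be accurate and yet predict very differently.

The statistical theory of aggregation offers two partial remedies. For $P$ fixed predictors and $n$ samples, the optimal excess risk has order $\log P/n$ [8]. It is attained by the star algorithm [9], by $Q$-aggregation [10], [11] and, in expectation, by exponential weights [12]. These results do not bound the distance between independently trained outputs. Least squares over the convex hull does control this distance, but only at the convex aggregation rate, which is $\min\{P/n,n^{-1/2}\}$ up to a logarithm [13].

Agreement has also been studied directly. The variance of least squares over well-specified convex classes is bounded in [14]. Eaton et al. [15] bound the disagreement of two models through a larger class containing their average. Hopkins et al. [16] treat approximate replicability of classifiers with shared randomness. To our knowledge, no earlier estimator is known to have both excess risk and variance of order $\log P/n$.

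**Contributions:** We retain the two performance measures of [1]. We consider i.i.d. streams and the squared loss, which models the regression experiments there.

- We construct a convex aggregation rule whose excess risk and variance are both $O((D+\log P)/n)$ (Theorem 1). Thus the dictionary size enters additively and logarithmically.
- We obtain an algorithm, *silent online multiple kernel learning* (SOMKL), that sends no messages and needs no assumption like (a4). For a common law, its regret and violation are $O((D+\log P)\log T)$. It also tolerates streams with different laws (Theorem 2).
- We prove that its tradeoff between regret and violation is optimal among protocols without communication (Theorem 3). For $D\ge T/R$, the product of the two is $\Omega(T)$. Hence the pair $(\sqrt T,\sqrt T)$ of [1] cannot be improved without communication when $D\ge\sqrt T$. Up to a factor depending on the graph, the bound persists unless some stream reaches every learner.
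- We show by explicit examples that the classical aggregation rules cannot give Theorem 1 (Proposition 1).

Section II collects the model and standard tools, and Section III describes the method. Section IV contains the main theorems and their proofs. Section V compares the rule with classical ones, and Section VI concludes. The lemmas are proved in the appendices.

*Notations:* We write $[N]=\{1,\dots,N\}$ and $L=\log(1+P)$. The Euclidean norm is $\|\cdot\|$. For a law $\mu$ of $(x,y)$, we write $\mu h=\mathbb E_\mu h$, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ refer to $L_2(\mu)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries

The RF map of kernel $p\in[P]$, with frequencies $\omega_{p,1},\dots,\omega_{p,D}\in\mathbb R^d$, is

$$z_p(x)=D^{-1/2}\big(\sin\omega_{p,l}^{\mathsf T}x,\ \cos\omega_{p,l}^{\mathsf T}x\big)_{l\in[D]}\in\mathbb R^{2D},\qquad x\in\mathbb R^d.\tag{1}$$

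For Gaussian kernels, the frequencies are drawn independently from $\mathcal N(0,\sigma_p^{-2}I)$ and then held fixed. The comparison class and the risk are

$$\mathcal F=\bigcup_{p\in[P]}\{\theta^{\mathsf T}z_p:\theta\in\Theta_p\},\qquad \mathcal L(f)=\mu(f(x)-y)^2,$$

where $\Theta_p$ is the unit ball and $|y|\le1$.

Our upper bounds use only that $\|z_p(x)\|\le1$ and that $\Theta_p$ is a nonempty compact convex subset of the unit ball. They therefore cover any *finite dictionary* $f_1,\dots,f_P$ bounded by one: take $D=1$, $z_p=(f_p,0)$ and $\Theta_p=\{(1,0)\}$.

For an i.i.d. sample of size $n$, let $\hat\mu_n$ be the empirical law. Let $\rho_nh=n^{-1}\sum_i\varepsilon_ih(x_i,y_i)$, with independent uniform signs $\varepsilon_i$. We use three known facts. The families to which we apply them are bounded and continuously parametrized by compact sets, so their suprema are measurable.

**(F1) Symmetrization and contraction with offsets** ([11, (2.3)], [17, Lemma 5]). If $\varphi$ is $K$-Lipschitz on an interval containing the values of the functions $u_\iota$, and $O_\iota\ge0$ are deterministic, then

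$$\mathbb E\sup_\iota\big[(\mu-\hat\mu_n)\varphi(u_\iota)-O_\iota\big]\le\mathbb E\sup_\iota\big[2K\rho_nu_\iota-O_\iota\big].$$

**(F2) Bousquet's inequality** [18]. Let $Z$ be the supremum of the absolute empirical means of centered functions bounded by $M$, each of variance at most one. For $u>0$, with probability at least $1-e^{-u}$,

$$Z\le2\,\mathbb EZ+\sqrt{2u/n}+4Mu/(3n).$$

**(F3) Kronecker's theorem.** If the entries of $\omega\in\mathbb R^N$ are linearly independent over $\mathbb Q$, then $\{u\omega\bmod2\pi:u\in\mathbb R\}$ is dense in the $N$-dimensional torus.

## III. Methods

The learners $\mathcal V=[J]$, $J\ge2$, form a connected graph, and $\mathcal N_j$ is the set of neighbors of $j$. At time $t$, learner $j$ chooses a function $\hat f_{j,t}$ and then receives $(x_{j,t},y_{j,t})$.

A protocol has *information sets* $\mathcal I_j\subseteq\mathcal V$ if $\hat f_{j,t}$ depends only on the samples before time $t$ of the streams in $\mathcal I_j$, and on a random seed $W$ independent of the data. The seed contains all shared and private randomness. The functions $\hat f_{j,t}$ are otherwise unrestricted. The protocol is *silent* if $\mathcal I_j=\{j\}$ for all $j$.

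### A. The Proposed Aggregation Rule

For $q\in[0,1]$, define

$$s(q)=\int_0^q\Big(2+\frac1L\log\frac{1+1/P}{u+1/P}\Big)du,\qquad a(q)=\frac q{s(q)},\qquad\phi(q)=q(1-a(q)),$$

with $a(0)=1/3$. The function $s$ is concave, and

$$2\le s'\le3,\qquad \tfrac13\le a\le\tfrac12,\qquad \tfrac12q\le\phi(q)\le\tfrac23q.\tag{2}$$

Also, $a$ is Lipschitz, since $1/a(q)=\int_0^1s'(uq)\,du$.

A parameter $w=(q,\theta_1,\dots,\theta_P)$ consists of a probability vector $q$ and points $\theta_p\in\Theta_p$. Put $f_p=\theta_p^{\mathsf T}z_p$ and $\Phi=\sum_p\phi(q_p)\in[\frac12,\frac23]$. The prediction function and the training loss of $w$ are

$$g_w=\frac1\Phi\sum_p\phi(q_p)f_p,\qquad \ell_w=\sum_pq_p\big[(f_p-y)^2+\lambda\|\theta_p\|^2\big]-\sum_p\phi(q_p)(f_p-g_w)^2,\tag{3}$$

where $\lambda\ge0$. From $n$ samples, the rule returns

$$\hat g=g_{\hat w},\qquad \hat w\in\operatorname*{argmin}_w\ \hat\mu_n\ell_w.\tag{4}$$

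Minimizers exist by compactness, and any measurable choice may be used.

**Lemma 1.** *At every $(x,y)$ and for every real $u$,*

$$\ell_w=(u-y)^2+\sum_pq_p\big[2(u-y)(f_p-u)+a(q_p)(f_p-u)^2+\lambda\|\theta_p\|^2\big]+\Phi\,(g_w-u)^2.\tag{5}$$

*Moreover, (4) is a convex program in the variables $q_p$ and $b_p=q_p\theta_p$.*

*Proof:* See Appendix A. ∎

**Remark 1.** For a finite dictionary, the choice $\phi(q)=q$ in (3) would give least squares over the convex hull, and $\phi(q)=q/2$ would give $Q$-aggregation [10], [11]. The new ingredient is the curvature of $\phi$. As Lemma 2 will show, it acts as an entropy penalty in which kernel $p$ has its own temperature, of order $\|f_p-g_w\|_\mu^2/L$. The weights are thus stabilized most strongly where changing them would move the prediction most. The gain from averaging distant functions pays for this penalty.

The substitution $b_p=q_p\theta_p$ is standard in multiple kernel learning [19]. Weighted and shifted entropies appear in competitive analysis [20].

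### B. The Proposed SOMKL

An integer $m\in[T]$ controls the tradeoff. Set $T_1=\min\{T,Dm\}$ and

$$\lambda_n=m/\sqrt{nT_1}\quad(n\le T_1),\qquad\lambda_n=0\quad(n>T_1).\tag{6}$$

> **Algorithm 1: SOMKL (at learner $j$)**
>
> **Input:** the maps $z_p$, the horizon $T$ and the parameter $m$.
>
> **Iteration:** for $t=1,\dots,T$:
> - If $t\le m$, set $\hat f_{j,t}=0$.
> - Otherwise, obtain $\hat f_{j,t}$ from (4), using the $n=t-1$ local samples and $\lambda=\lambda_n$.
> - Receive $(x_{j,t},y_{j,t})$.

The objective in (4) depends on the data only through the second-moment matrix of $(z_1(x),\dots,z_P(x),y)$. Each learner therefore stores $(2DP+1)^2$ numbers, regardless of $T$.

## IV. Theoretical Analysis

We use the expectations of the two measures introduced in [1]:

$$\mathrm{regret}_{\rm a}^j(\tau)=\mathbb E\Big[\sum_{t\le\tau}(\hat f_{j,t}(x_{j,t})-y_{j,t})^2-\min_{f\in\mathcal F}\sum_{t\le\tau}(f(x_{j,t})-y_{j,t})^2\Big],$$

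$$\mathrm{regret}_{\rm d}^j(T)=\mathbb E\sum_{t\le T}\Big|\sum_{i\in\mathcal N_j}\big(\hat f_{j,t}(x_{j,t})-\hat f_{i,t}(x_{j,t})\big)\Big|^2.$$

Learner $j$ *meets the budget $R$* if $\mathrm{regret}_{\rm a}^j(\tau)\le R$ for every $\tau\le T$. We assume the following.

- **(A1)** The streams are independent. Stream $j$ is i.i.d. with an unknown law $\mu_j$, and $|y|\le1$.
- **(A2)** For neighbors $i,j$, we have $\int(\sqrt{d\mu_i}-\sqrt{d\mu_j})^2\le H^2$.

The case $H=0$ is that of a common law. The regression functions need not belong to $\mathcal F$, and any number of kernels may be tied. Put

$$N_\lambda=\min\{2D,1/\lambda\},\qquad \Psi(R)=D\log\Big(1+\frac T{DR}\Big)+L\log\Big(1+\frac TR\Big),$$

with $N_0=2D$. We state the three main results here and prove them in Sections IV-A to IV-C.

**Theorem 1.** *For every law $\mu$ with $|y|\le1$ and every $\lambda\ge0$, there is a function $g^\circ\in\operatorname{conv}\mathcal F$ such that*

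$$\mathcal L(g^\circ)+\tfrac12\|\theta^{\mathsf T}z_p-g^\circ\|_\mu^2\le\mathcal L(\theta^{\mathsf T}z_p)+\lambda\|\theta\|^2\qquad(p\in[P],\ \theta\in\Theta_p).\tag{7}$$

*For every $n\ge1$, the rule (4) satisfies*

$$\mathbb E\Big(\mathcal L(\hat g)-\min_{\mathcal F}\mathcal L-\lambda\Big)_+\le C\,\frac{N_\lambda+L}n,\qquad\mathbb E\|\hat g-g^\circ\|_\mu^2\le C\,\frac{N_\lambda+L}n.$$

For a finite dictionary and $\lambda=0$, both bounds are $CL/n$. Although the best element of $\mathcal F$ can jump under a small change of $\mu$, there is a function at least as good that can be estimated at the model selection rate.

**Theorem 2.** *Under (A1) and (A2), SOMKL satisfies, for every learner $j$ and every $\tau\le T$,*

$$\mathrm{regret}_{\rm a}^j(\tau)\le C\big(m+\Psi(m)\big),\qquad\mathrm{regret}_{\rm d}^j(T)\le C|\mathcal N_j|^2\big(\Psi(m)+LTH^2\big).$$

For $H=0$ and bounded degree, $m=1$ makes both bounds $O((D+L)\log T)$. The choice $m=\lceil\sqrt T\rceil$ makes both $O(\sqrt T+L\log T)$, uniformly in $D$.

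**Theorem 3.** *Fix any $P$ Gaussian kernels, and let the $\Theta_p$ be unit balls. The following holds for almost every draw of the frequencies. Let $1\le R\le T/401$, and consider a protocol in which learner $j$ meets the budget $R$ under every common law.*

*(i) If the protocol is silent, then under some common law*

$$\mathrm{regret}_{\rm d}^j(T)\ge c\,|\mathcal N_j|^2\,\Psi(R).$$

*(ii) If $\bigcap_i\mathcal I_i=\emptyset$, then under some common law*

$$\sum_i\mathrm{regret}_{\rm d}^i(T)\ge c\,\chi^2\,\Psi(R)/J,$$

*where $\chi$ is the smallest positive eigenvalue of the graph Laplacian.*

For example, part (ii) applies when learners see all the raw data of their neighbors, nothing is relayed, and no learner is adjacent to all the others. Its hypothesis is necessary: if one stream is available to everyone, all learners can train on it and agree exactly.

**Corollary 1.** *In the setting of Theorem 3, there is an absolute constant $C_0$ with the following property. If $C_0\Psi(R)\le R\le T/401$, then among silent protocols meeting the budget $R$, the least worst-case violation at learner $j$ is $\Theta(|\mathcal N_j|^2\Psi(R))$.*

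*Proof:* Let $C\ge1$ be the constant in Theorem 2, and set $C_0=8C^2$. Since $\Psi(R)\ge1$, we have $R\ge C_0$, so $m=\lfloor R/(2C)\rfloor\ge R/(4C)$. Concavity of the logarithm gives $\Psi(m)\le4C\Psi(R)$. Hence $C(m+\Psi(m))\le R$, and Theorems 2 and 3 apply. ∎

**Remark 2.** A term of order $TH^2$ is unavoidable even with unlimited communication. Let two learners see one fixed input, with labels in $\{\pm1\}$ of means $\beta$ and $-\beta$. Then (A2) holds with $H^2=2\beta^2$. Their predictions $u_1,u_2$ satisfy

$$4\beta^2\le3\big[(u_1-\beta)^2+(u_2+\beta)^2+(u_1-u_2)^2\big].$$

Both means are realized in $\mathcal F$. Taking expectations and summing over time gives

$$\mathrm{regret}_{\rm a}^1(T)+\mathrm{regret}_{\rm a}^2(T)+\mathrm{regret}_{\rm d}^1(T)\ge\tfrac23TH^2.$$

Thus, when each learner is compared with its own best function, sublinear bounds on both measures require some restriction such as (A2).

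### A. Proof of Theorem 1

Let $w^\circ$ minimize $F(w)=\mu\ell_w$. A superscript $\circ$ marks values at $w^\circ$. Put $G(w)=F(w)-F^\circ$, $g^\circ=g_{w^\circ}$ and $e=g^\circ(x)-y$.

If $q_p^\circ=0$, then $\theta_p^\circ$ affects neither $F^\circ$ nor $g^\circ$. In that case we choose it to minimize, over $\Theta_p$, the convex function

$$\Lambda_p(\theta)=2\langle e,\theta^{\mathsf T}z_p\rangle_\mu+\tfrac13\|\theta^{\mathsf T}z_p-g^\circ\|_\mu^2+\lambda\|\theta\|^2.\tag{8}$$

For any $w$, define

$$s_p=s(q_p),\qquad\bar q_p=q_p+1/P,\qquad v_p=a(q_p)(f_p-g^\circ),$$

$$h_p=v_p-v_p^\circ,\qquad\gamma_p=\|h_p\|_\mu^2+\tfrac\lambda3\|\theta_p-\theta_p^\circ\|^2.$$

With $\mathrm{kl}(u,u')=u\log(u/u')-u+u'\ge0$, let

$$\Gamma_1=\sum_ps_p\gamma_p,\qquad\Gamma_2=\frac1L\sum_p\|v_p^\circ\|_\mu^2\,\mathrm{kl}(\bar q_p,\bar q_p^\circ),\qquad\Gamma=\Gamma_1+\Gamma_2.$$

The next two lemmas show that the objective grows at least as fast as $\Gamma$, and that this growth absorbs the sampling error.

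**Lemma 2.** *For every $w$, we have $G(w)\ge\Gamma(w)+\frac12\|g_w-g^\circ\|_\mu^2$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** $\ \mathbb E\sup_w\big[2(\mu-\hat\mu_n)(\ell_w-\ell_{w^\circ})-\Gamma(w)\big]\le C(N_\lambda+L)/n$.

*Proof:* See Appendix C. ∎

*(a) The proof of the variance bound:* Since $\hat w$ minimizes the empirical loss,

$$G(\hat w)\le(\mu-\hat\mu_n)(\ell_{\hat w}-\ell_{w^\circ}).$$

Double this inequality, subtract $G(\hat w)$, and use $G\ge\Gamma$. Lemma 3 gives

$$\mathbb E\,G(\hat w)\le C(N_\lambda+L)/n.\tag{9}$$

By Lemma 2, $\|\hat g-g^\circ\|_\mu^2\le2G(\hat w)$, which proves the bound.

*(b) The proof of learning accuracy:* If $q$ is the $p$th unit vector, then $g_w=f_p$ and $F(w)=\mathcal L(f_p)+\lambda\|\theta_p\|^2$. Lemma 2 therefore yields, for all $p$ and $\theta_p$,

$$F^\circ+\tfrac12\|f_p-g^\circ\|_\mu^2\le\mathcal L(f_p)+\lambda\|\theta_p\|^2.\tag{10}$$

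In particular, $\mathcal L(f_p)+\lambda\|\theta_p\|^2-F^\circ\ge0$. Since $\phi(q_p)\le q_p$, every $w$ satisfies

$$\begin{aligned}\Phi\,\big(\mathcal L(g_w)-F^\circ\big)&=\sum_p\phi(q_p)\big[\mathcal L(f_p)-F^\circ-\|f_p-g_w\|_\mu^2\big]\\&\le\sum_pq_p\big[\mathcal L(f_p)+\lambda\|\theta_p\|^2-F^\circ\big]-\sum_p\phi(q_p)\|f_p-g_w\|_\mu^2=G(w).\end{aligned}$$

As $\Phi\ge1/2$, we obtain

$$\mathcal L(g_w)\le F^\circ+2G(w).\tag{11}$$

Taking $w=w^\circ$ and using (10) proves (7). Also, (10) implies $F^\circ\le\min_{\mathcal F}\mathcal L+\lambda$. Taking $w=\hat w$ in (11) and using (9) proves the risk bound. ∎

### B. Proof of Theorem 2

The schedule (6) satisfies

$$\sum_{n\le T}\lambda_n\le2m,\qquad T\lambda_T\le m,\qquad N_{\lambda_T}\le\frac{2T_1}m,\qquad\sum_{n\le T}\frac{N_{\lambda_n}}n\le\frac{2T_1}m+2D\log\frac T{T_1}.$$

With $u=T/(Dm)$, we have $T_1/m=D\min\{u,1\}$ and $T/T_1=\max\{u,1\}$. Moreover, $\sum_{n=m}^T1/n\le3\log(1+T/m)$. Consequently,

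$$N_{\lambda_T}+L+\sum_{n=m}^T\frac{N_{\lambda_n}+L}n\le C\,\Psi(m).\tag{12}$$

*(a) The proof of learning accuracy:* Take $\mu=\mu_j$, and write $F_\lambda^\circ$ to display the dependence on $\lambda$. By (3) and (11),

$$0\le F_0^\circ\le F_\lambda^\circ\le F_0^\circ+\lambda.$$

Each of the first $m$ losses is at most one. By (9) and (11), the expected loss at time $n+1>m$ is at most $F_0^\circ+\lambda_n+C(N_{\lambda_n}+L)/n$. The learner's expected loss up to time $\tau$ is thus at most $\tau F_0^\circ+3m+C\Psi(m)$.

For the comparator, take $\lambda=\lambda_T$ and write

$$\hat\mu_\tau\ell_w=\hat\mu_\tau\ell_{w^\circ}+G(w)-(\mu-\hat\mu_\tau)(\ell_w-\ell_{w^\circ}).$$

Since $G\ge\Gamma/2$, Lemma 3 gives $\mathbb E\min_w\hat\mu_\tau\ell_w\ge F_0^\circ-C(N_\lambda+L)/\tau$. Restricting $q$ to unit vectors, we get

$$\mathbb E\min_{f\in\mathcal F}\sum_{t\le\tau}(f(x_{j,t})-y_{j,t})^2\ge\tau F_0^\circ-T\lambda_T-C(N_{\lambda_T}+L).$$

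Subtracting and using (12) proves the first bound.

*(b) The proof of consensus violation:* Write $G_\mu$ for the function $G$ under the law $\mu$.

**Lemma 4.** *If $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le H^2$, then $G_\mu(w)\le2G_{\mu'}(w)+CLH^2$ for all $w$.*

*Proof:* See Appendix D. ∎

There is no violation up to time $m$. Fix $t=n+1>m$. Let $g^\circ$ be the target for $(\mu_j,\lambda_n)$, and let $\hat w_i$ be the parameter of learner $i$. For $i\in\{j\}\cup\mathcal N_j$, Lemmas 2 and 4 and (9) give

$$\mathbb E\|\hat f_{i,t}-g^\circ\|_{\mu_j}^2\le2\,\mathbb E\,G_{\mu_j}(\hat w_i)\le C\Big(\frac{N_{\lambda_n}+L}n+LH^2\Big).$$

The input $x_{j,t}$ is independent of these functions. By the triangle inequality in $L_2$, the violation at time $t$ is at most $4|\mathcal N_j|^2$ times the right side. Summing with (12) completes the proof. ∎

### C. Proof of Theorem 3

An accurate learner must respond to changes in the law, and so it must also respond to sampling noise. The following lemma quantifies this by a Cramér–Rao argument. See [21] for the general use of such arguments in bias–variance lower bounds.

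**Lemma 5.** *Let $0<\alpha\le1/2$ and $\tau_0=\lceil100R/\alpha^2\rceil\le T$. Suppose there are distinct inputs $x^{(1)},\dots,x^{(k)}$ such that, for every $\beta\in[-\alpha,\alpha]^k$, some $f\in\mathcal F$ satisfies $\max_r|f(x^{(r)})-\beta_r|\le\alpha/10$. Then both conclusions of Theorem 3 hold with $k\log(1+T/\tau_0)$ in place of $\Psi(R)$.*

*Proof:* See Appendix E. ∎

The first coordinates of the $PD$ frequencies are almost surely linearly independent over $\mathbb Q$. By (F3), we can then prescribe all the phases $\omega_{p,l}^{\mathsf T}x\bmod2\pi$ to any accuracy by choosing $x$. The admissible inputs form an open set, so they can be chosen distinct. We apply Lemma 5 twice.

*(a) The term in $D$:* Let $k=\min\{D,\lfloor T/(401R)\rfloor\}$ and $\alpha=1/(2\sqrt k)$. Then $\tau_0\le401kR\le T$.

Inserting the phases $(2\pi rl/D)_{l\in[D]}$ in (1) gives vectors $\zeta_1,\dots,\zeta_k$. They are orthonormal, because $\zeta_r^{\mathsf T}\zeta_{r'}=D^{-1}\sum_l\cos(2\pi(r-r')l/D)$. Choose $x^{(r)}$ with $\|z_1(x^{(r)})-\zeta_r\|\le\alpha/10$. The vector $\theta=\sum_r\beta_r\zeta_r$ has norm at most $1/2$, and $f=\theta^{\mathsf T}z_1$ satisfies the hypothesis of the lemma.

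If $k=D$, then $k\log(1+T/\tau_0)\ge\frac D{401}\log(1+\frac T{DR})$. Otherwise $k\ge T/(802R)$, while $D\log(1+\frac T{DR})\le T/R$. In both cases we obtain a constant multiple of the first term of $\Psi(R)$.

*(b) The term in $P$:* If $P<20$, part (a) suffices, since $D\log(1+u/D)\ge\log(1+u)$. Otherwise, let $k=\lfloor\log_{20}P\rfloor\ge cL$ and $\alpha=1/2$, so that $\tau_0\le401R$.

Divide $[-\alpha,\alpha]^k$ into $20^k$ equal cubes, and assign their centers $\beta^{(p)}$ to distinct kernels $p$. The function $D^{-1}\sum_l\cos\omega_{p,l}^{\mathsf T}x$ belongs to $\mathcal F$. Choose $x^{(r)}$ so that, for each assigned $p$, all phases of kernel $p$ are within $\alpha/20$ of $\arccos\beta_r^{(p)}$. Every $\beta$ is coordinatewise within $\alpha/20$ of a center, so the lemma applies. It gives a constant multiple of $L\log(1+T/R)$.

The larger of the two terms is at least $\Psi(R)/2$, which proves the theorem. ∎

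## V. Comparisons

We compare (4) with the classical rules on explicit instances. For a finite dictionary, write $f_q=\sum_pq_pf_p$, and let $\hat q$ minimize

$$(1-\nu)\,\hat\mu_n(f_q-y)^2+\nu\sum_pq_p\,\hat\mu_n(f_p-y)^2+\eta\sum_pq_p\log q_p\tag{13}$$

over probability vectors. The parameters $\nu\in[0,1]$ and $\eta\ge0$ may depend on $n$ and $P$. This family includes:

- **Hedge**, the weighting rule underlying DOMKL: $\nu=1$, $\eta>0$.
- **Selection of the empirically best predictor:** $\nu=1$, $\eta=0$.
- **$Q$-aggregation**, with or without entropy: $0<\nu<1$.
- **Convex stacking:** $\nu=\eta=0$.

**Proposition 1.** *Let $n\ge4$ and $P=2\lceil4\sqrt n\rceil$. For every $(\nu,\eta)$, there are a dictionary and a law, with predictions and labels in $[-1,1]$, such that*

$$\max\Big\{\mathbb E\mathcal L(f_{\hat q})-\min_p\mathcal L(f_p),\ \ \mathbb E\|f_{\hat q}-\mathbb Ef_{\hat q}\|_\mu^2\Big\}\ge\frac1{576\sqrt n}.$$

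By Theorem 1, both quantities are $O(\log n/n)$ for the rule (4) with $\lambda=0$.

*Proof:* Note that $8\sqrt n\le P\le9\sqrt n$.

Suppose first that $\eta>1/(4\sqrt n)$. Take $y=0$, $f_1=0$ and $f_2=\dots=f_P=\delta$, where $\delta^2=1/(8\sqrt n)$. The minimizer spreads the mass $u=1-q_1$ equally. For $0<u\le1/2$, the derivative of (13) in $u$ is at most $2\delta^2-\eta\log(P-1)<0$. Hence $u\ge1/2$ at the minimizer, and the excess risk is at least $\delta^2/4=1/(32\sqrt n)$.

Now suppose that $\eta\le1/(4\sqrt n)$. Let $y,f_1(x),\dots,f_P(x)$ be independent uniform signs, and put $\xi_p=\hat\mu_n(yf_p)$. Up to a constant, (13) equals

$$-2\xi^{\mathsf T}q+(1-\nu)\,\hat\mu_nf_q^2+\eta\sum_pq_p\log(Pq_p).$$

The last two terms are nonnegative. Split $[P]$ into pairs. In each pair, let $q'$ put mass $2/P$ on the index with larger $\xi_p$, taking the first in a tie. Comparing $\hat q$ with $q'$ gives

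$$2\xi^{\mathsf T}\hat q\ge2\xi^{\mathsf T}q'-\hat\mu_nf_{q'}^2-\eta\log2.$$

Let $\kappa=\mathbb E\,\xi^{\mathsf T}q'=\frac12\mathbb E|\xi_1-\xi_2|$. A sum of $N$ independent uniform signs has expected absolute value between $\sqrt{N/2}$ and $\sqrt N$ [22]. Thus $1/(2\sqrt n)\le\kappa\le1/\sqrt{2n}$.

For each sample index $i$, the quantity $y_if_{q'}(x_i)$ is an average of $P/2$ independent signs. By symmetry among the samples, each has mean $\kappa$. Therefore

$$\mathbb E\,\hat\mu_nf_{q'}^2\le2/P+\kappa^2\le1/(2\sqrt n).$$

Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=P/n$, it follows that

$$\frac1{8\sqrt n}\le\mathbb E\,\xi^{\mathsf T}(\hat q-\mathbb E\hat q)\le\sqrt{P/n}\,\big(\mathbb E\|\hat q-\mathbb E\hat q\|^2\big)^{1/2}.$$

The dictionary is orthonormal, so the variance is at least $1/(64P)\ge1/(576\sqrt n)$. ∎

## VI. Concluding Remarks

We determined, up to absolute constants, the consensus violation that learners with multiple kernels must incur when they do not communicate. For a common law, the $\sqrt T$ rates of [1] require no messages. They can be reduced to logarithmic rates for a fixed number of features, and they are optimal for silent learners when that number exceeds $\sqrt T$. The main tool, an aggregate with excess risk and variance both of order $\log P/n$, applies to arbitrary bounded dictionaries.

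The results concern i.i.d. streams and the squared loss. The lower bound chooses the law after the features are drawn and allows arbitrary inputs in $\mathbb R^d$. It does not cover protocols that relay information to the entire network, as the ADMM step of DOMKL does. Budgets below the range of Corollary 1 remain open, as does the necessity of the factor $L$ in the term $LTH^2$. Finally, SOMKL solves a convex program at each time, and a version using one gradient step per sample would be useful.

## Appendix A: Proof of Lemma 1

Expand $(f_p-y)^2$ around $u$ in (3). Then (5) follows from $q-\phi(q)=qa(q)$ and

$$\sum_p\phi(q_p)(f_p-g_w)^2=\sum_p\phi(q_p)(f_p-u)^2-\Phi\,(g_w-u)^2.$$

The last term of (5) is nonnegative and vanishes at $u=g_w(x)$. Hence $\ell_w$ is the maximum over $u$ of the remaining terms. For fixed $u$, these are an affine function of $(q,b)$ plus

$$\sum_p\Big[\frac{(b_p^{\mathsf T}z_p-q_pu)^2}{s(q_p)}+\lambda\frac{\|b_p\|^2}{q_p}\Big],$$

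where a summand is extended continuously by zero at $q_p=0$. The map $(v,s)\mapsto\|v\|^2/s$ is convex and nonincreasing in $s>0$, and $s(\cdot)$ is concave. So this expression is convex, and hence so is $\ell_w$. The constraints $b_p\in q_p\Theta_p$ are convex as well. ∎

## Appendix B: Proof of Lemma 2

Take $u=g^\circ(x)$ in (5). Since $q_p(f_p-g^\circ)=s_pv_p$,

$$\ell_w=e^2+\sum_p\big[s_p(2ev_p+v_p^2)+\lambda q_p\|\theta_p\|^2\big]+\Phi\,(g_w-g^\circ)^2.\tag{14}$$

Write $\Delta_p=q_p-q_p^\circ$. The function $-s(q)$ equals $\bar q\log\bar q/L$ plus an affine function, so

$$s_p=s_p^\circ+s'(q_p^\circ)\Delta_p-\mathrm{kl}(\bar q_p,\bar q_p^\circ)/L.$$

Take expectations in (14), and expand the squares around $v_p^\circ$ and $\theta_p^\circ$. This gives $F=A+Q$, where

$$A=\|e\|_\mu^2+\sum_p\Big[2q_p\langle e+v_p^\circ,f_p-g^\circ\rangle_\mu+\lambda q_p(2\theta_p-\theta_p^\circ)^{\mathsf T}\theta_p^\circ-\big(s_p^\circ+s'(q_p^\circ)\Delta_p\big)\|v_p^\circ\|_\mu^2\Big],$$

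$$Q=\sum_p\big[s_p\|h_p\|_\mu^2+\lambda q_p\|\theta_p-\theta_p^\circ\|^2\big]+\Gamma_2+\Phi\,\|g_w-g^\circ\|_\mu^2.$$

The function $A$ is affine in $(q,b)$, and $Q(w^\circ)=0$. By (2), $Q\ge\Gamma+\frac12\|g_w-g^\circ\|_\mu^2$. It remains to prove $A(w)\ge A(w^\circ)$.

If $q_p^\circ=0$, then $v_p^\circ=(f_p^\circ-g^\circ)/3$, and $A$ depends on $\theta_p$ only through $q_p\nabla\Lambda_p(\theta_p^\circ)^{\mathsf T}\theta_p$. By the optimality of $\theta_p^\circ$ in (8), replacing $\theta_p$ with $\theta_p^\circ$ does not increase $A$. We may therefore assume that $\theta_p=\theta_p^\circ$ whenever $q_p^\circ=0$.

For $0<\epsilon<1$, let $w_\epsilon$ be the point at fraction $\epsilon$ of the segment from $w^\circ$ to $w$ in the variables $(q,b)$. Its weights are $q_p^\circ+\epsilon\Delta_p$. Its kernel parameters are

$$\theta_p^\circ+\frac{\epsilon q_p}{q_p^\circ+\epsilon\Delta_p}(\theta_p-\theta_p^\circ)\quad\text{if }q_p^\circ>0,\qquad\theta_p^\circ\quad\text{if }q_p^\circ=0.$$

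All coordinates move by $O(\epsilon)$. Since $a$ is Lipschitz and $\bar q_p^\circ>0$, we have $Q(w_\epsilon)=O(\epsilon^2)$. Hence

$$0\le F(w_\epsilon)-F^\circ=\epsilon\big(A(w)-A(w^\circ)\big)+O(\epsilon^2).$$

Letting $\epsilon\downarrow0$ finishes the proof. ∎

## Appendix C: Proof of Lemma 3

We use negative offsets to control the empirical process, as in [11], [23]. Throughout,

$$|e|\le2,\qquad|v_p|\le1,\qquad|h_p|\le2,\qquad\sum_ps_p\le3.$$

The symbol $C_K$ denotes a constant depending only on $K>0$.

*Step 1: Fluctuations within a kernel.* For fixed functions $\psi_p(x,y)$ with $|\psi_p|\le1$, we claim that

$$\mathbb E\sup_{p,\,q_p\in[0,1],\,\theta_p\in\Theta_p}\big[K|\rho_n(\psi_ph_p)|-\gamma_p\big]\le C_K\frac{N_\lambda+L}n.\tag{15}$$

Fix $p$ and put $u=f_p^\circ-g^\circ$. Obtain $\tilde z$ from $z_p$ by subtracting from each coordinate its $L_2(\mu)$ projection onto $u$. The matrix $\Sigma=\mu(\tilde z\tilde z^{\mathsf T})$ has trace at most one.

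With $\delta=a(q_p)(\theta_p-\theta_p^\circ)$, we have $h_p=\delta^{\mathsf T}\tilde z+\delta_0u$ for a scalar $\delta_0$. Since $a\le1/2$,

$$\gamma_p\ge\delta^{\mathsf T}(\Sigma+\lambda I)\delta+\delta_0^2\|u\|_\mu^2.$$

Let $Z_p=\sup_{q_p,\theta_p}|\rho_n(\psi_ph_p)|/\sqrt{\gamma_p+L/n}$. Almost surely, $\tilde z$ lies in the range of $\Sigma$. The Cauchy–Schwarz inequality then gives

$$Z_p^2\le\rho_n(\psi_p\tilde z)^{\mathsf T}(\Sigma+\lambda I)^+\rho_n(\psi_p\tilde z)+\frac{(\rho_n(\psi_pu))^2}{\|u\|_\mu^2}.$$

Here $+$ denotes the pseudoinverse, and the last term is omitted if $\|u\|_\mu=0$. Therefore

$$\mathbb EZ_p^2\le\frac{\operatorname{tr}[\Sigma(\Sigma+\lambda I)^+]+1}n\le\frac{N_\lambda+1}n.$$

The variables $\varepsilon\psi_ph_p/\sqrt{\gamma_p+L/n}$ are centered, have variance at most one, and are bounded by $M=2\sqrt{n/L}$. Apply (F2), take a union bound over $p$, and integrate the tail:

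$$\mathbb E\max_pZ_p^2\le C\Big(\frac{N_\lambda+1}n+\frac Ln+\frac{M^2L^2}{n^2}\Big)\le C\,\frac{N_\lambda+L}n.$$

The bracket in (15) is at most $K^2Z_p^2/4+L/n$, which proves the claim.

The supremum in (15) is nonnegative, because the bracket vanishes at $(q_p^\circ,\theta_p^\circ)$. Using $\sum_ps_p\le3$, we also obtain

$$\mathbb E\sup_w\Big[K\sum_ps_p|\rho_n(\psi_ph_p)|-\Gamma_1\Big]\le3C_K\frac{N_\lambda+L}n.\tag{16}$$

*Step 2: Fluctuations of the weights.* Suppose that each $\xi_p$ is an average of $n$ i.i.d. centered variables, bounded by $K$ and of variance at most $K^2\|v_p^\circ\|_\mu^2$. Dependence between different $p$ is allowed. We claim that

$$\mathbb E\sup_q\Big[\sum_p|\Delta_p||\xi_p|-\Gamma_2\Big]\le(4K^2+2K)\frac Ln.\tag{17}$$

Set $\eta_p=\|v_p^\circ\|_\mu^2/L+K/n$ and $B=K^2L/n$. Since $\sum_p\bar q_p=\sum_p\bar q_p^\circ=2$ and $\bar q_p/\bar q_p^\circ\le P+1$, we have $\sum_p\mathrm{kl}(\bar q_p,\bar q_p^\circ)\le2L$. Together with $\sum_p\Delta_p=0$, this bounds the bracket in (17) by

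$$\frac{2KL}n+\sum_p\max_\pm\big[(\pm\xi_p-B)\Delta_p-\eta_p\,\mathrm{kl}(\bar q_p,\bar q_p^\circ)\big].$$

For real $t$ and $u'>0$,

$$\sup_{u\ge0}\big[t(u-u')-\mathrm{kl}(u,u')\big]=u'\big(\exp(t)-1-t\big)\ge0.$$

With $t_{p,\pm}=(\pm\xi_p-B)/\eta_p$, the supremum in (17) is thus at most

$$\frac{2KL}n+\sum_p\sum_\pm\bar q_p^\circ\,\eta_p\big(\exp(t_{p,\pm})-1-t_{p,\pm}\big).$$

We have $n\eta_p\ge K$, and $\exp(t)\le1+t+t^2$ for $|t|\le1$. By independence of the $n$ summands,

$$\mathbb E\exp(\pm\xi_p/\eta_p)\le\exp\Big(\frac{K^2\|v_p^\circ\|_\mu^2}{n\eta_p^2}\Big)\le\exp(B/\eta_p).$$

So $\mathbb E\exp(t_{p,\pm})\le1$, while $\mathbb Et_{p,\pm}=-B/\eta_p$. The double sum has expectation at most $4B$, which proves (17).

*Step 3: Decomposition.* By (14), $\ell_w-\ell_{w^\circ}$ differs from $U=U_1+U_2+U_3+U_4$ by a quantity that does not depend on $(x,y)$, where

$$\begin{aligned}U_1&=2\sum_ps_p(e+v_p^\circ)h_p,&U_2&=\sum_ps_ph_p^2,\\U_3&=\sum_p(s_p-s_p^\circ)(2e+v_p^\circ)v_p^\circ,&U_4&=\Phi\,(g_w-g^\circ)^2.\end{aligned}\tag{18}$$

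It suffices to bound each $S_k=\mathbb E\sup_w[8(\mu-\hat\mu_n)U_k-\Gamma]$ by $C(N_\lambda+L)/n$.

For $S_1$, apply (F1) with a linear $\varphi$. Then use (16) with $\psi_p=(e+v_p^\circ)/3$ and $K=96$.

For $S_2$, the square is $4$-Lipschitz on $[-2,2]$. Hence (F1) gives

$$S_2\le3\,\mathbb E\sup_{p,q_p,\theta_p}\big[8(\mu-\hat\mu_n)h_p^2-\gamma_p\big]\le3\,\mathbb E\sup_{p,q_p,\theta_p}\big[64\rho_nh_p-\gamma_p\big],$$

and (15) applies.

For $S_3$, use $|s_p-s_p^\circ|\le3|\Delta_p|$. Then apply (17) with $\xi_p=24(\mu-\hat\mu_n)[(2e+v_p^\circ)v_p^\circ]$ and $K=240$.

For $S_4$, put $u_w=\sqrt\Phi\,(g_w-g^\circ)$. Since $|u_w|\le2$, (F1) gives $S_4\le\mathbb E\sup_w[64\rho_nu_w-\Gamma]$. Let $r_p=s_p-q_p$. Then $r_pa(q_p)=\phi(q_p)$, so $\Phi\,(g_w-g^\circ)=\sum_pr_pv_p$. In particular, $\sum_pr_p^\circ v_p^\circ=0$, and

$$\Phi\,(g_w-g^\circ)=\sum_pr_ph_p+\sum_p(r_p-r_p^\circ)v_p^\circ.$$

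By (2), $0\le r_p\le s_p$ and $|r_p-r_p^\circ|\le2|\Delta_p|$. Hence

$$\rho_nu_w\le\sqrt2\sum_ps_p|\rho_nh_p|+2\sqrt2\sum_p|\Delta_p||\rho_nv_p^\circ|.$$

Apply (16) to the first sum, and (17) with $\xi_p=128\sqrt2\,\rho_nv_p^\circ$ to the second. ∎

## Appendix D: Proof of Lemma 4

Use (18) with the minimizer $w^\circ$ for $\mu$. Since $U_1+U_2=\sum_ps_p[(e+v_p)^2-(e+v_p^\circ)^2]$, we have $|U_1+U_2|\le27$. Also $|U_3|\le30$ and $|U_4|\le3$, so $|U|\le60$.

Taylor's formula gives $\Delta_p^2\le2(\bar q_p+\bar q_p^\circ)\,\mathrm{kl}(\bar q_p,\bar q_p^\circ)$. By the triangle and Cauchy–Schwarz inequalities,

$$\|U_1+U_2\|_\mu\le6\sum_ps_p\|h_p\|_\mu\le6\sqrt{3\Gamma_1},\qquad\|U_3\|_\mu\le15\sum_p|\Delta_p|\|v_p^\circ\|_\mu\le15\sqrt{8L\Gamma_2}.$$

Moreover, $\|U_4\|_\mu\le2\|g_w-g^\circ\|_\mu$. Lemma 2 now implies $\|U\|_\mu^2\le CL\,G_\mu(w)$.

From the identity

$$d\mu-d\mu'=2\sqrt{d\mu}\,\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)-\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2,$$

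we obtain

$$(\mu-\mu')U\le2H\|U\|_\mu+60H^2\le\tfrac12G_\mu(w)+CLH^2.$$

Finally,

$$G_\mu(w)=\mu'(\ell_w-\ell_{w^\circ})+(\mu-\mu')U\le G_{\mu'}(w)+\tfrac12G_\mu(w)+CLH^2.$$

Rearranging proves the lemma. ∎

## Appendix E: Proof of Lemma 5

Draw $\beta$ uniformly from $[-\alpha,\alpha]^k$. Given $\beta$, all streams have the following law: $x$ is uniform on the $k$ inputs, and $y\in\{\pm1\}$ has mean $\beta_r$ at $x^{(r)}$. It suffices to prove the bounds on average over $\beta$. Below, unconditional expectations also average over an independent uniform index $r\in[k]$.

*Step 1: Many times are accurate.* Put $E_t=\mathbb E(\hat f_{j,t}(x^{(r)})-\beta_r)^2$. For each $\beta$, compare learner $j$ with the function supplied by the hypothesis. For $\tau_0\le\tau\le T$, the budget gives

$$\sum_{t\le\tau}E_t\le R+\tau\alpha^2/100\le\tau\alpha^2/50.$$

Call $t$ *good* if $E_t\le\alpha^2/12$. At most $0.24\tau$ of the first $\tau$ times are not good. Hence $(\lfloor\tau/2\rfloor,\tau]$ contains at least $\tau/4$ good times.

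Apply this with $\tau=T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots$, as long as $\tau\ge\tau_0$. The intervals are disjoint, so

$$\sum_{t\text{ good}}\frac1t\ge\frac{1+\lfloor\log_2(T/\tau_0)\rfloor}4\ge\frac18\log_2\Big(1+\frac T{\tau_0}\Big).\tag{19}$$

*Step 2: Accuracy forces sensitivity.* Fix a good time $t$, and let $M_r=\mathbb E[\hat f_{j,t}(x^{(r)})\mid\beta,W,r]$. For fixed $W$ and $r$, this is a polynomial in $\beta$. Since $\mathbb E\beta_r^2=\alpha^2/3$,

$$\mathbb E\,\beta_rM_r\ge\frac{\alpha^2}3-\sqrt{\frac{\alpha^2}3E_t}\ge\frac{\alpha^2}6.$$

Integration by parts in $\beta_r$ gives

$$\mathbb E\,\beta_rM_r=\mathbb E\Big[\frac{\alpha^2-\beta_r^2}2\,\partial_rM_r\Big]\le\frac{\alpha^2}2\big(\mathbb E(\partial_rM_r)^2\big)^{1/2}.$$

Therefore

$$\mathbb E(\partial_rM_r)^2\ge1/9.\tag{20}$$

*Step 3: Sensitivity forces disagreement.* Condition on $(\beta,W,r)$. The score of stream $l$ with respect to $\beta_r$ is

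$$Y_l=\sum_{u<t}\mathbf 1\{x_{l,u}=x^{(r)}\}\,\frac{y_{l,u}}{1+\beta_ry_{l,u}}.$$

These scores are independent and centered, with variance $(t-1)/(k(1-\beta_r^2))\le4t/(3k)$.

Let $\pi_l\in\mathbb R^J$ have entries $\pi_l(i)=\mathbb E[\hat f_{i,t}(x^{(r)})Y_l\mid\beta,W,r]$. Then $\pi_l(i)=0$ whenever $l\notin\mathcal I_i$. Differentiating the likelihood gives $\partial_rM_r=\sum_l\pi_l(j)$. If $\mathbf A$ is the graph Laplacian, Bessel's inequality yields

$$\mathbb E\Big[\Big|\sum_{i'\in\mathcal N_i}(\hat f_{i,t}-\hat f_{i',t})(x^{(r)})\Big|^2\,\Big|\,\beta,W,r\Big]\ge\frac{3k}{4t}\sum_l(\mathbf A\pi_l)_i^2.\tag{21}$$

The input $x_{i,t}$ is uniform and independent of the past. So the expectation of the left side is the violation of learner $i$ at time $t$.

For a silent protocol, $(\mathbf A\pi_j)_j=|\mathcal N_j|\,\partial_rM_r$. By (20) and (21), the violation of learner $j$ at each good time is at least $|\mathcal N_j|^2k/(12t)$.

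If $\bigcap_i\mathcal I_i=\emptyset$, every $\pi_l$ has a zero entry. Its squared distance from the constant vectors is then at least $\pi_l(j)^2/2$, and

$$\sum_l\|\mathbf A\pi_l\|^2\ge\frac{\chi^2}2\sum_l\pi_l(j)^2\ge\frac{\chi^2}{2J}(\partial_rM_r)^2.$$

Thus the total violation at each good time is at least $\chi^2k/(24Jt)$. In both cases, summing with (19) proves the lemma. ∎
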